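# Nested scalar tubes in linear robust adaptive MPC: Growth rates and worst-case conservatism

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how much robustness is lost when robust adaptive model predictive control (MPC) bounds the prediction error by a scalar multiple of one polytope, even if this polytope is chosen optimally. We consider linear systems with a fixed pre-stabilizing feedback and $p$ parameters in a hypercube. Existing schemes propagate the scalar with the sum of a contraction rate and a Lipschitz constant. We replace this sum by a joint rate, which is never larger and leaves the size of the online problem unchanged. After optimizing the polytope, the joint rate is optimal among convex piecewise affine scalar recursions whose tubes are nested along arbitrary nominal trajectories, provided that the origin is interior to the disturbance set. We then determine, up to absolute constants, the worst-case loss in robustness margin relative to a general homothetic tube. For nominal settling time $\tau$ and unrestricted state dimension, it is of order $\tau$ for the existing rate and of order $\sqrt{\tau\min\{p,\tau\}}$ for the joint rate. Finally, one additional decision variable, which moves the tube off the nominal trajectory, removes this loss.

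## I. Introduction

*Motivation:* The robust adaptive MPC scheme of Köhler, Andina, Soloperto, Müller and Allgöwer [1] surrounds the nominal prediction by a scaled polytope $s\mathcal P$. The scaling follows a recursion with growth rate $\rho+\eta L_{\mathbb B}$, and the terminal condition needs this rate to be below one. In the example of [1], the tube is only about 16% larger than that of a far more expensive homothetic formulation. This raises two questions. Is $\rho+\eta L_{\mathbb B}$ the best rate for which consecutive tubes are nested? How much parametric uncertainty can such a tube tolerate if $\mathcal P$ is chosen optimally?

*Related work:* Homothetic tubes with free centers [2], [3] and tubes with free facets [4] require several additional variables per prediction step. Scalar tubes were developed in [5] and combined with parameter adaptation in [1], [6], [7], compare also [8]. These designs add separately computed Lipschitz constants to a contraction rate. Sufficient monotonicity conditions for recursive feasibility are given in [6]. In [7], general parameter sets are handled by also optimizing the nominal parameter and the initial state, which for linear systems gives bilinear constraints. For additive disturbances, least shift-compatible tube sections are characterized in [9]. We are not aware of a lower bound on the growth rate under parametric uncertainty, or of a worst-case analysis over all cross-sections.

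Some of our tools come from other areas. For $p=1$, the optimized joint rate below is, up to normalization, the $L_1$ joint spectral radius studied in [10]. Bounding a joint spectral radius through second moments is the approach of [11]. The conservatism of describing an impulse response by a single decay rate is known from the star norm [12]. Interpolating between the measured state and a previous prediction was proposed for stochastic MPC in [13], [14].

*Contribution:* We consider linear systems with affine parameter dependence and a fixed pre-stabilizing feedback.

- For hypercube parameter sets, we replace the sum of two maxima in $\rho+\eta L_{\mathbb B}$ by the maximum of a sum. We prove that this is optimal, after a change of polytope, among convex piecewise affine scalar recursions that are nested along arbitrary nominal trajectories (Theorem 1). Optimality requires the origin to be interior to the disturbance set.
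- We compare the largest parameter ranges for which the different rates can be made smaller than one. Over all systems with $p$ parameters and settling time at most $\tau$, the rate of [1] loses a worst-case factor between $\tau$ and $4\tau$ relative to a homothetic tube. For the joint rate, this factor is between $\frac12$ and $4$ times $\sqrt{\tau\min\{p,\tau\}}$ (Theorem 2). The second lower bound uses a large state dimension.
- We give a quadratic program (QP) with one more variable than [1] that needs only the homothetic rate and accepts arbitrary nested parameter polytopes. Given initial feasibility, a terminal condition and a small enough estimator gain, both proposed schemes are recursively feasible and finite-gain $\mathcal L_2$ stable (Theorem 3).

*Outline:* Section II introduces the setup and the class of tubes. Section III derives the optimal rate and its conservatism. Section IV presents the MPC schemes, Section V gives examples, and Section VI concludes. The Appendix bounds the settling time.

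*Notation:* We write $\mathbb B=[-1,1]^p$, so that $\eta$ is half the side length used in [1]. The Minkowski sum is $\oplus$, the Euclidean norm is $\|\cdot\|$, and $\|x\|_Q^2=x^\top Qx$. A *gauge* is a positive definite, positively homogeneous and subadditive function. It need not be symmetric.

## II. Problem setup and tube rules

This section introduces the system (Sec. II-A), three growth rates (Sec. II-B) and nested tube rules (Sec. II-C).

### A. Setup

After applying the feedback $u=Kx+v$, the system is

$$x_{t+1}=A_\theta x_t+B_\theta v_t+d_t,\qquad (A_\theta,B_\theta)=(A_0,B_0)+\sum_{i=1}^p[\theta]_i(A_i,B_i),\tag{1}$$

with $x_t\in\mathbb R^n$ and unknown constant $\theta=\theta^*$. Let $D(x,v)=[A_1x+B_1v,\dots,A_px+B_pv]$. The constraints are

$$(x_t,v_t)\in\mathcal Z=\{(x,v)\mid F_jx+G_jv\le1\ \ \forall j\},\tag{2}$$

where $\mathcal Z$ is a compact polytope. We set $\mathcal X=\{x\mid (x,0)\in\mathcal Z\}$.

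**Assumption 1.** *The disturbances lie in a compact polytope $\mathbb D\neq\{0\}$ with $0\in\mathbb D$. An estimator provides polytopes with $\theta^*\in\Theta_{t+1}\subseteq\Theta_t$, starting from $\Theta_0=\bar\theta_0\oplus\eta_0\mathbb B$.*

Until Section IV, all parameter sets are hypercubes $\Theta=\bar\theta\oplus\eta\mathbb B$, such as those of [1, Alg. 1]. For hypercubes, $\Theta'\subseteq\Theta$ means $\eta'\le\eta$ and $\bar\theta'-\bar\theta\in(\eta-\eta')\mathbb B$.

### B. Growth rates

A *cross-section* is a compact polytope $\mathcal P=\{x\mid H_ix\le1,\ i=1,\dots,r\}$ without redundant rows. Its gauge is $|x|_{\mathcal P}=\max_iH_ix$. For $s,s'\ge0$,

$$z'\oplus s'\mathcal P\subseteq z\oplus s\mathcal P\iff |z'-z|_{\mathcal P}+s'\le s.\tag{3}$$

Define $\bar d=\max_{d\in\mathbb D}|d|_{\mathcal P}$ and the seminorm $w(x,v)=\max_{\delta\in\mathbb B}|D(x,v)\delta|_{\mathcal P}$. We compare the *separate*, *joint* and *homothetic* rates

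$$\begin{aligned}
\lambda_S&=\max_{x\in\mathcal P}|A_{\bar\theta}x|_{\mathcal P}+\eta\max_{x\in\mathcal P}w(x,0),\\
\lambda_J&=\max_{x\in\mathcal P}\big(|A_{\bar\theta}x|_{\mathcal P}+\eta\,w(x,0)\big),\\
\lambda_H&=\max_{\theta\in\Theta}\max_{x\in\mathcal P}|A_\theta x|_{\mathcal P}.
\end{aligned}\tag{4}$$

They depend on $(\mathcal P,\Theta)$ and satisfy $\lambda_H\le\lambda_J\le\lambda_S$. The rate $\lambda_S$ is the constant $\rho_{\bar\theta}+\eta L_{\mathbb B}$ of [1].

### C. Nested tube rules

A *tube rule* with cross-section $\mathcal P$ assigns to each hypercube $\Theta\subseteq\Theta_0$ a finite maximum

$$f_\Theta(x,v,s)=\max_l\,\big(a_l^\top x+b_l^\top v+\lambda_ls+\kappa_l\big),\qquad\lambda_l\ge0,\tag{5}$$

which is nonnegative for $s\ge0$. Thus $s^+\ge f_\Theta(x,v,s)$ is a set of linear inequalities. The *rate* of the rule at $\Theta$ is $\max_l\lambda_l$. All three scalar formulas in [1, Remark 2] have this form, with rate $\lambda_S$.

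Given a state $x$ and sequences $(v_k,\xi_k)$, the rule generates the tube $\mathbb X_k=z_k\oplus s_k\mathcal P$ by

$$z_0=x,\quad s_0=0,\quad z_{k+1}=A_{\bar\theta}z_k+B_{\bar\theta}v_k+\xi_k,\quad s_{k+1}=f_\Theta(z_k,v_k,s_k).\tag{6}$$

Here $\xi_k\in\mathbb R^n$ is a known additive signal, such as a feedforward term.

**Definition 1.** *A rule is nested if the following holds for all $x$, all sequences $(v_k,\xi_k)$, all hypercubes $\Theta'\subseteq\Theta\subseteq\Theta_0$, all $\theta\in\Theta'$ and all $d\in\mathbb D$. The tube $\mathbb X'$ generated from $A_\theta x+B_\theta v_0+\xi_0+d$, with $\Theta'$ and the shifted sequences $(v_{k+1},\xi_{k+1})$, satisfies $\mathbb X'_k\subseteq\mathbb X_{k+1}$ for all $k\ge0$.*

This inclusion is the core of the feasibility proof in [1, Thm. 1], where $\xi$ would cancel. We include $\xi$ so that the nominal trajectory can be any sequence. Hence a rule cannot rely on the plant being unable to reach certain states.

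## III. Optimal scalar tubes and their conservatism

Section III-A identifies the optimal rate. Section III-B defines robustness margins, and Section III-C compares them.

### A. The optimal growth rate

**Theorem 1.** *(a) For every cross-section, the following rule is nested:*

$$f_\Theta(x,v,s)=\lambda_J(\mathcal P,\Theta)\,s+\eta\,w(x,v)+\bar d.\tag{7}$$

*(b) Suppose $0\in\operatorname{int}\mathbb D$. Consider any nested rule (5) with cross-section $\mathcal P$ and rate $\lambda$ at $\Theta$. For every $\varepsilon>0$, there is a cross-section $\mathcal P'\subseteq\mathcal P$ such that*

$$\lambda_J(\mathcal P',\Theta)\le\lambda+\varepsilon,\qquad |\eta D(x,v)\delta+d|_{\mathcal P'}\le f_\Theta(x,v,0)\tag{8}$$

*for all $x$, $v$, $\delta\in\mathbb B$ and $d\in\mathbb D$. In particular, $\bar d(\mathcal P')\le f_\Theta(0,0,0)$.*

*Proof.* Part I shows (a). Part II constructs a nominal trajectory along which nestedness is most demanding, and Part III turns the resulting inequality into a cross-section.

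**Part I.** For $\Theta'\subseteq\Theta$ we have $|A_{\bar\theta'}y|_{\mathcal P}\le|A_{\bar\theta}y|_{\mathcal P}+(\eta-\eta')w(y,0)$. Hence $\lambda_J(\Theta')\le\lambda_J(\Theta)=:\lambda$.

The inclusion $\mathbb X'_0\subseteq\mathbb X_1$ holds since $|z'_0-z_1|_{\mathcal P}\le\eta w(x,v_0)+\bar d=s_1$. Now let $(z',s')$ and $(z,s)$ satisfy (3), put $e=z'-z$, and apply the same $(v,\xi)$ to both. The next centers differ by $A_{\bar\theta}e+D(z',v)(\bar\theta'-\bar\theta)$. Therefore,

$$\begin{aligned}
|z'^+-z^+|_{\mathcal P}+s'^+&\le|A_{\bar\theta}e|_{\mathcal P}+(\eta-\eta')w(z',v)+\lambda s'+\eta'w(z',v)+\bar d\\
&\le|A_{\bar\theta}e|_{\mathcal P}+\eta w(e,0)+\lambda s'+\eta w(z,v)+\bar d\\
&\le\lambda(|e|_{\mathcal P}+s')+\eta w(z,v)+\bar d\le s^+.
\end{aligned}$$

Induction gives (a).

**Part II.** Write $A=A_{\bar\theta}$, $f=f_\Theta$, $\tilde\lambda=\lambda+\varepsilon/2$ and

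$$g(y)=\max_la_l^\top y=\lim_{t\to\infty}f(ty,0,0)/t\ge0.$$

Fix $x,v,\delta,d$. In Definition 1, take $\Theta'=\Theta$, $\theta=\bar\theta+\eta\delta$, $v_0=v$ and $v_j=0$ for $j\ge1$. For any $\xi$, the centers satisfy

$$z'_j-z_{j+1}=e_j:=A^j\big(\eta D(x,v)\delta+d\big).$$

By nestedness, $\sigma_j:=s_{j+1}-s'_j\ge|e_j|_{\mathcal P}\ge0$. Moreover, $\sigma_0=f(x,v,0)$.

We choose $\xi_0,\xi_1,\dots$ successively so that $z_{j+1}=R_je_j$ with $R_j>0$. The size $s_{j+1}$ is determined before $R_j$ is chosen. Thus, for $R_j$ large enough, a piece $l$ that attains the maximum (5) at $(z_{j+1},0,s_{j+1})$ satisfies $a_l^\top e_j=g(e_j)$. Evaluating this piece at $(z'_j,0,s'_j)$ gives

$$s'_{j+1}\ge s_{j+2}+g(e_j)-\lambda_l\sigma_j.$$

Since $\lambda_l\le\tilde\lambda$, we obtain

$$\sigma_j\ge\max\big\{|e_j|_{\mathcal P},\ (g(e_j)+\sigma_{j+1})/\tilde\lambda\big\},\qquad j\ge0.\tag{9}$$

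**Part III.** Define a nondecreasing sequence of polyhedral gauges by

$$V_0(y)=|y|_{\mathcal P},\qquad V_{k+1}(y)=\max\big\{|y|_{\mathcal P},\ (g(y)+V_k(Ay))/\tilde\lambda\big\}.$$

By (9) and induction on $k$, we have $V_k(e_j)\le\sigma_j$ for all $j,k$. For $j=0$, this reads

$$V_k\big(\eta D(x,v)\delta+d\big)\le f(x,v,0).\tag{10}$$

The gauges do not depend on $x,v,\delta,d$, so (10) holds for all of these.

Taking $(x,v)=0$ shows that the $V_k$ are uniformly bounded on $\mathbb D$, which is a neighborhood of the origin. Their limit is therefore finite and convex, hence continuous. By Dini's theorem, the convergence is uniform on the boundary of $\mathcal P$, where $V_k\ge1$. Thus $\tilde\lambda V_{k+1}\le(\lambda+\varepsilon)V_k$ for some $k$.

Next, apply (10) at $(tx,0)$ with $d=0$, divide by $t$ and let $t\to\infty$. This yields $\eta V_k(D(x,0)\delta)\le g(x)$. Consequently,

$$V_k(Ax)+\eta\max_{\delta\in\mathbb B}V_k(D(x,0)\delta)\le\tilde\lambda V_{k+1}(x)\le(\lambda+\varepsilon)V_k(x).$$

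Together with (10), this proves (8) for $\mathcal P'=\{y\mid V_k(y)\le1\}$. ∎

Part (b) does not use parameter updates. The obstruction arises from re-centering the tube at each measured state.

### B. Robustness margins

Fix $\bar\theta$ such that $A=A_{\bar\theta}$ is Schur stable, and let $\Delta(\delta)=\sum_i[\delta]_iA_i$. For $\bullet\in\{S,J,H\}$, define

$$\eta_\bullet=\sup\{\eta\ge0\mid\lambda_\bullet(\mathcal P,\bar\theta\oplus\eta\mathbb B)<1\text{ for some cross-section }\mathcal P\}.$$

Then $0<\eta_S\le\eta_J\le\eta_H$. Arbitrary gauges may be used in this definition. Indeed, some polyhedral gauge lies between any gauge $V$ and $(1+\varepsilon)V$, which changes each rate by a factor of at most $1+\varepsilon$.

The margin $\eta_S$ is the limit of the terminal condition in [1, Prop. 3] as the disturbances become small. By Theorem 1, $\eta_J$ is the corresponding limit for all nested rules if $0\in\operatorname{int}\mathbb D$. Finally, $\lambda_H<1$ is achievable if and only if

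$$x_{t+1}=(A+\eta\Delta(\delta_t))x_t\tag{11}$$

is exponentially stable, uniformly over all sequences $\delta_t\in\mathbb B$ [15]. A suitable gauge is the supremum of $\gamma^{-t}\|x_t\|$ over $t$ and all sequences, with $\gamma<1$ close to one.

**Proposition 1.** *(a) If $A,A_1,\dots,A_p$ have nonnegative entries, then $\eta_J=\eta_H$.*

*(b) If $p=1$ and $A_1=bc^\top\ne0$, then $\eta_J=1/G$, where $G=\sum_{k\ge0}|c^\top A^kb|$.*

*Proof.* (a) For $\eta<\eta_H$, the nonnegative matrix $M=A+\eta\sum_iA_i$ is Schur stable. The positive vector $\pi^\top=\mathbf 1^\top(I-M)^{-1}$ satisfies $\pi^\top M\le\gamma\pi^\top$ with some $\gamma<1$. The norm $\sum_j[\pi]_j|[x]_j|$ then gives $\lambda_J\le\gamma$.

(b) Suppose a gauge $V$ gives $\lambda_J\le1$, and let $\beta=\max\{V(b),V(-b)\}$. Then $V(Ax)+\eta\beta|c^\top x|\le V(x)$. Summing over $x=A^kb$ gives $\eta G\le1$.

Conversely, let $\eta G<1$, and take a norm $\|\cdot\|_*$ in which $A$ is a strict contraction. Set $V(x)=\sum_{k\ge0}|c^\top A^kx|+\varepsilon\|x\|_*$, with $\varepsilon>0$ so small that $\eta V(b)\le1$. For $x\ne0$,

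$$V(Ax)+\eta V(b)|c^\top x|\le V(x)-\varepsilon(\|x\|_*-\|Ax\|_*)<V(x).\qquad∎$$

In case (b), a single scalar thus recovers the $\ell_1$ small-gain margin [16].

### C. Worst-case conservatism

The *settling time* of $A$ is the smallest integer $\tau\ge1$ such that $\|A^\tau\|_*\le\frac12$ in every induced norm with $\|A\|_*\le1$. It does not depend on coordinates. It is at most $\tau$ if $A^\tau=0$. The following general bound is proved in the Appendix.

**Lemma 1.** *If $A\in\mathbb R^{n\times n}$ has spectral radius $\varrho<1$, then its settling time is at most $10n/(1-\varrho)$.*

The following theorem is the main result of this paper.

**Theorem 2.** *Let $p,\tau\ge1$ be integers. Every system with $p$ parameters and settling time at most $\tau$ satisfies*

$$\eta_H\le4\tau\,\eta_S,\qquad\eta_H\le4\sqrt{\tau\min\{p,\tau\}}\;\eta_J.\tag{12}$$

*Conversely, among systems with $p$ parameters, $A^\tau=0$ and unrestricted state dimension, there is one with $\eta_H=\eta_J=1\ge\tau\eta_S$, and there is one with $\eta_J<\infty$ and*

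$$\eta_H\ge\tfrac12\sqrt{\tau\min\{p,\tau\}}\;\eta_J.\tag{13}$$

*Proof.* Parts I and II prove (12). Part III gives the first example, and Parts IV–VI give the second.

**Part I.** Separate rate: Let $0<\eta<\eta_H$. Symmetrizing a suitable gauge gives a norm with $\|A+\eta\Delta(\delta)\|_*\le1$ for all $\delta\in\mathbb B$. Using $\pm\delta$, we get $\|A\|_*\le1$ and $\eta\|\Delta(\delta)\|_*\le1$.

With $a=2^{-1/\tau}$, we have $\|A^k\|_*\le2^{-\lfloor k/\tau\rfloor}\le2a^k$. Hence $V(x)=\sup_{k\ge0}a^{-k}\|A^kx\|_*$ lies between $\|x\|_*$ and $2\|x\|_*$. It satisfies

$$V(Ax)\le aV(x),\qquad V(\Delta(\delta)x)\le(2/\eta)V(x).$$

Thus $\eta_S\ge\eta(1-a)/2\ge\eta/(4\tau)$, where we used $1-2^{-u}\ge u/2$ on $[0,1]$.

**Part II.** Joint rate: Let $0<\eta<\eta_H$, and draw the $\delta_t$ in (11) independently and uniformly from the vertices of $\mathbb B$. Then $X(x_0)=\sum_{t\ge0}\mathbb E\|x_t\|^2$ is a finite, positive definite quadratic form. The cross terms have zero mean, so

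$$X(x)=\|x\|^2+X(Ax)+\eta^2\sum_{i=1}^pX(A_ix).$$

In particular, $A$ is nonexpansive in the norm $\sqrt X$, and hence $X(A^kx)\le4^{-\lfloor k/\tau\rfloor}X(x)$. Define a norm $V$ by

$$V(x)^2=X(x)+\frac1\tau\sum_{k\ge0}X(A^kx).$$

It satisfies $X\le V^2\le\frac73X$ and

$$V(Ax)^2\le V(x)^2-\eta^2\sum_iX(A_ix)-X(x)/\tau.$$

Let $V(x)=1$ and $Y=\sum_iV(A_ix)$, so that $Y^2\le p\sum_iV(A_ix)^2$. Using $\sqrt{1-u}\le1-u/2$, we obtain

$$1-V(Ax)\ge\frac3{14}\Big(\frac{\eta^2Y^2}p+\frac1\tau\Big)\ge\frac{3\eta}{7\sqrt{p\tau}}\,Y.$$

The middle term is positive, and $V(\Delta(\delta)x)\le Y$ for $\delta\in\mathbb B$. Hence $\lambda_J<1$ for every radius below $3\eta/(7\sqrt{p\tau})$. This shows $\eta_H\le\frac73\sqrt{p\tau}\,\eta_J$. For $p>\tau$, we use Part I and $\eta_S\le\eta_J$ instead.

**Part III.** Delay line: On $\mathbb R^\tau$, let

$$Ax=(0,[x]_1,\dots,[x]_{\tau-1}),\qquad A_1x=([x]_\tau,0,\dots,0),$$

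and $A_i=0$ for $i>1$. Over $\tau$ steps, (11) multiplies each coordinate by one factor $\eta[\delta_t]_1$. Hence $\eta_H=1$, and $\eta_J=1$ by Proposition 1.

For any cross-section, write $\lambda_S=\rho+\eta L$ according to (4). The matrix $A_1A^{\tau-1}$ fixes the first unit vector, so $L\rho^{\tau-1}\ge1$. Therefore $\lambda_S<1$ implies $\eta<(1-\rho)\rho^{\tau-1}\le1/\tau$.

**Part IV.** Construction for (13): We build a network of delays whose paths add in the Euclidean sense in (11), but are charged individually by the joint rate.

Let $q$ be the largest power of two with $q\le\min\{p,\tau\}$. Set $\nu=\lfloor\tau/q\rfloor$ and $\ell=\nu q$. Then

$$\ell\le\tau,\qquad q\ell>\tfrac14\tau\min\{p,\tau\}.\tag{14}$$

Only $q$ parameters will enter the system. Let $h_1,\dots,h_\ell\in\{\pm1\}^q$ list each row of a $q\times q$ Hadamard matrix $\nu$ times. For $\delta\in[-1,1]^q$, define $\gamma_k(\delta)=h_k^\top\delta/(q\sqrt\nu)$. Then

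$$\sum_{k=1}^\ell\gamma_k(\delta)^2=\frac{\|\delta\|^2}q\le1,\qquad\gamma_k(h_k)=\frac1{\sqrt\nu}.\tag{15}$$

Fix $m\ge2$. For each word $\omega\in\{1,\dots,\ell\}^m$, take a real symmetric $M\times M$ matrix $\Gamma_\omega$, such that $\Gamma_\omega^2=I$ and distinct matrices anticommute. The standard Jordan–Wigner matrices $Z\otimes\dots\otimes Z\otimes J\otimes I\otimes\dots\otimes I$ have these properties, where $Z=\operatorname{diag}(1,-1)$ and $J$ is the $2\times2$ swap. Squaring a real linear combination gives

$$\Big\|\sum_\omega\beta_\omega\Gamma_\omega\Big\|=\Big(\sum_\omega\beta_\omega^2\Big)^{1/2}.\tag{16}$$

Let $E$ be the orthogonal sum of blocks $\mathbb R^M$, one for each word of length $0,\dots,m-1$. The *level* of a block is the length of its word. Define linear maps $U_1,\dots,U_\ell$ on $E$ as follows:

- If $\omega$ has length less than $m-1$, then $U_k$ maps block $\omega$ to block $k\omega$ by the identity.
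- If $\omega$ has length $m-1$, then $U_k$ maps block $\omega$ to the block of level zero by $\Gamma_{k\omega}$.

Each $U_k$ raises the level by one modulo $m$. On level zero, $U_{k_1}\cdots U_{k_m}$ acts as $\Gamma_{k_1\dots k_m}$. Moreover, every product of the $U_k$ maps a unit vector of level zero to a unit vector.

The state is $x=(x^1,\dots,x^\ell)\in E^\ell$, and we set

$$Ax=(0,x^1,\dots,x^{\ell-1}),\qquad\Delta(\delta)x=\Big(\sum_k\gamma_k(\delta)U_kx^k,0,\dots,0\Big).$$

Then $A^\ell=0$, and hence $A^\tau=0$.

**Part V.** Homothetic margin: With $x_t=(y_{t-1},\dots,y_{t-\ell})$, system (11) reads

$$y_t=\eta\sum_k\gamma_k(\delta_t)U_ky_{t-k}.$$

Let $y^0_t$ be the component of level zero. Applying this recursion $m$ times gives, for $t\ge m\ell$,

$$y_t^0=\eta^m\sum_{\omega=(k_1,\dots,k_m)}\beta_{\omega}\Gamma_\omega\,y^0_{t-k_1-\dots-k_m},\qquad\beta_{\omega}=\prod_{j=1}^m\gamma_{k_j}(\delta_{t-k_1-\dots-k_{j-1}}).$$

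Summing over $k_m$, then over $k_{m-1}$, and so on, (15) gives $\sum_\omega\beta_\omega^2\le1$. Group the words by their total delay, which takes at most $m\ell$ values. Applying (16) to each group and then the Cauchy–Schwarz inequality yields

$$\|y^0_t\|\le\eta^m\sqrt{m\ell}\max_{1\le j\le m\ell}\|y^0_{t-j}\|.$$

If $\eta^m\sqrt{m\ell}<1$, then $y_t^0$ decays exponentially, uniformly in $(\delta_t)$. So does every other level, since it is bounded by a constant times the last $\ell$ values of the preceding level. Thus

$$\eta_H\ge(m\ell)^{-1/(2m)}.\tag{17}$$

**Part VI.** Joint margin: Suppose a gauge $V$ gives $\lambda_J\le1$, and let $W(y)=V(y,0,\dots,0)$. Apply

$$V(Ax)+\eta V(\Delta(h_k)x)\le V(x)$$

at $x=A^{k-1}(y,0,\dots,0)$ and sum over $k=1,\dots,\ell$. By (15),

$$\frac\eta{\sqrt\nu}\sum_{k=1}^\ell W(U_ky)\le W(y).$$

Iterate this $j$ times, starting from a unit vector of level zero. All $\ell^j$ resulting vectors have unit length, so

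$$\Big(\frac{\eta\ell}{\sqrt\nu}\Big)^j\min_{\|y\|=1}W(y)\le\max_{\|y\|=1}W(y)\qquad\text{for all }j.$$

Hence $\eta_J\le\sqrt\nu/\ell=1/\sqrt{q\ell}$. The bound (17) tends to one as $m\to\infty$. By the strict inequality in (14), (13) holds for large $m$. ∎

## IV. Robust adaptive MPC

Section IV-A presents two schemes, based on $\lambda_J$ and $\lambda_H$ respectively. They are analyzed in Section IV-B and discussed in Section IV-C.

### A. Proposed schemes

As in [1], [3], the cost uses a projected least mean squares estimate with $\hat\theta_0\in\Theta_0$ and gain $\mu>0$:

$$\hat\theta_{t+1}=\Pi_{\Theta_{t+1}}\big(\hat\theta_t+\mu D(x_t,v_t)^\top\tilde x_t\big),\qquad\tilde x_t=x_{t+1}-A_{\hat\theta_t}x_t-B_{\hat\theta_t}v_t.$$

Let $Q,R\succ0$. Following [4], the terminal weight $P_\theta$ solves $P_\theta=A_\theta^\top P_\theta A_\theta+Q+K^\top RK$. The cost is

$$J(x,\mathbf v,\theta)=\sum_{k=0}^{N-1}\big(\|\hat x_k\|_Q^2+\|K\hat x_k+v_k\|_R^2\big)+\|\hat x_N\|^2_{P_\theta},$$

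where $\hat x_0=x$ and $\hat x_{k+1}=A_\theta\hat x_k+B_\theta v_k$. With $c_j=\max_{x\in\mathcal P}F_jx$, both schemes solve

$$\min\ J(x_t,\mathbf v,\hat\theta_t)\quad\text{s.t.}\quad F_jz_k+G_jv_k+c_js_k\le1,\quad H_iz_N+s_N\le1,\tag{18}$$

for all $i,j$ and $k<N$, and apply the first input. The constraints state that $\mathbb X_k\times\{v_k\}\subseteq\mathcal Z$ and $\mathbb X_N\subseteq\mathcal P$. The schemes differ in how the tube is propagated.

*Scheme J (joint rate).* The sets $\Theta_t$ are hypercubes. The centers follow (6) from $z_0=x_t$ with $\xi=0$. The sizes satisfy $s_0=0$ and $s_{k+1}\ge f_{\Theta_t}(z_k,v_k,s_k)$ with the rule (7).

*Scheme H (homothetic rate).* The sets $\Theta_t$ are arbitrary polytopes with vertices $\theta^l$, and $\bar\theta_t\in\Theta_t$ is arbitrary. Shift the previous solution by setting

$$\tilde{\mathbf z}=(z^*_1,\dots,z_N^*,0),\qquad\tilde{\mathbf v}=(v_1^*,\dots,v^*_{N-1},0).$$

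Its residuals under the current nominal model are $\zeta_k=\tilde z_{k+1}-A_{\bar\theta_t}\tilde z_k-B_{\bar\theta_t}\tilde v_k$. With one additional variable $\alpha\in[0,1]$, we impose

$$\begin{aligned}
&z_0=x_t+\alpha(\tilde z_0-x_t),\qquad s_0=\alpha|x_t-\tilde z_0|_{\mathcal P},\\
&z_{k+1}=A_{\bar\theta_t}z_k+B_{\bar\theta_t}v_k+\alpha\zeta_k,\\
&s_{k+1}\ge H_i(A_{\theta^l}z_k+B_{\theta^l}v_k-z_{k+1})+\rho_{i,l}s_k+\bar d_i\qquad\forall i,l.
\end{aligned}\tag{19}$$

Here $\rho_{i,l}=\max_{x\in\mathcal P}H_iA_{\theta^l}x$ and $\bar d_i=\max_{d\in\mathbb D}H_id$. At $t=0$ we fix $\alpha=0$.

The first line of (19) ensures $x_t\in\mathbb X_0$. The last line is equivalent to $s_{k+1}\ge0$ and

$$A_\theta\mathbb X_k\oplus B_\theta v_k\oplus\mathbb D\subseteq\mathbb X_{k+1}\qquad\forall\theta\in\Theta_t.\tag{20}$$

In contrast to [13], [14], the variable $\alpha$ also enters the dynamics, where it can undo the change of the nominal model. All constraints are linear, so both schemes are QPs.

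### B. Theoretical analysis

*Terminal set:* We use $\lambda=\lambda_J$ for Scheme J and $\lambda=\lambda_H$ for Scheme H, and require

$$\mathcal P\subseteq\mathcal X,\qquad\bar d<1,\qquad\lambda(\mathcal P,\Theta_0)+\bar d\le1.\tag{21}$$

With $\lambda=\lambda_S$, this is the condition of [1, Prop. 3] after scaling $\mathcal P$, apart from the degenerate case $\bar d=1$. Since $\bar d>0$, every $A_\theta$ with $\theta\in\Theta_0$ is Schur stable, so $P_\theta$ is well defined.

It is noted in [1, App. A] that no algorithm tailored to that terminal condition was available. For the joint rate, the argument of Theorem 1 provides one, with a scalar design parameter $\gamma\in(0,1)$. Set $V_0(x)=\max_jF_jx$ and

$$V_{k+1}(x)=\max\Big\{V_0(x),\ \frac1\gamma\Big(V_k(A_{\bar\theta_0}x)+\eta_0\max_{\delta\in\mathbb B}V_k(\Delta(\delta)x)\Big)\Big\}.$$

**Proposition 2.** *Suppose some cross-section $\mathcal P\subseteq\mathcal X$ satisfies $\lambda_J(\mathcal P,\Theta_0)\le\gamma<1-\bar d(\mathcal P)$. Then $\mathcal P_k=\{x\mid V_k(x)\le1\}$ satisfies (21) with $\lambda_J$ for all large $k$.*

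*Proof.* By induction, the $V_k$ are polyhedral gauges with $V_0\le V_k\le V_{k+1}\le|\cdot|_{\mathcal P}$. Hence $\mathcal P_k\subseteq\mathcal X$ and $\bar d(\mathcal P_k)\le\bar d(\mathcal P)$. By Dini's theorem, $V_{k+1}\le(1+\varepsilon_k)V_k$ with $\varepsilon_k\to0$. Thus $\lambda_J(\mathcal P_k,\Theta_0)\le\gamma(1+\varepsilon_k)$. ∎

*Closed-loop properties:*

**Theorem 3.** *Let Assumption 1 hold. Consider Scheme J with hypercubes $\Theta_t$, or Scheme H, and suppose that the corresponding condition (21) holds. If the QP is feasible at $t=0$, then it is feasible for all $t$, and (2) holds in closed loop. If in addition $\mu\|D(x,v)\|^2\le1$ on $\mathcal Z$, then there is a constant $C$ such that, for all $T$,*

$$\sum_{t=0}^T\|x_t\|^2\le C\Big(\|x_0\|^2+\|\hat\theta_0-\theta^*\|^2+\sum_{t=0}^T\|d_t\|^2\Big).$$

*Proof.* Parts I and II show that the shifted input $\tilde{\mathbf v}$ is feasible. Then (2) follows from $x_t\in\mathbb X_0$. Parts III and IV adapt the stability argument of [3].

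**Part I.** Scheme J: The rule (7) is nondecreasing in $s$, so we may assume that the previous sizes satisfy (6) with equality. Extend the previous tube with $v_N=0$. Then

$$|z_{N+1}|_{\mathcal P}+s_{N+1}\le\lambda_J\,(|z_N|_{\mathcal P}+s_N)+\bar d\le1,$$

so $\mathbb X_{N+1}\subseteq\mathcal P$. Also $\mathbb X_N\times\{0\}\subseteq\mathcal Z$, since $\mathbb X_N\subseteq\mathcal P\subseteq\mathcal X$. By Theorem 1(a), the new tube for $\tilde{\mathbf v}$ lies in the shifted previous tube. Hence it satisfies (18).

**Part II.** Scheme H: Choose $\alpha=1$ and $\mathbf v=\tilde{\mathbf v}$. Then (19) gives $z_k=\tilde z_k$ for all $k$. The previous solution satisfies $x_t\in\mathbb X_1^*$ by (20), so $s_0\le s_1^*$. Set $s_k=s^*_{k+1}$ for $1\le k<N$, and $s_N=1$.

For $k<N-1$, conditions (18) and (20) are inherited, because $\Theta_t\subseteq\Theta_{t-1}$. For $k=N-1$, they follow from (21), since $\mathbb X_{N-1}\subseteq\mathcal P=\mathbb X_N$ and $v_{N-1}=0$.

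**Part III.** Value function: Let $J_t^*$ be the optimal cost. Consider $\mathbf v=0$, $\alpha=0$ and

$$s_{k+1}=(1-\bar d)s_k+\bar d+\max_{\theta\in\Theta_t}|D(z_k,0)(\theta-\bar\theta_t)|_{\mathcal P}.$$

By (21), this satisfies the tube constraints of either scheme. For $k\le N$,

$$|z_k|_{\mathcal P}+s_k\le1-(1-\bar d)^k+C_1\|x_t\|,$$

with $C_1$ independent of $t$. Thus $\mathbf v=0$ is feasible in a fixed neighborhood of the origin. Elsewhere, $J_t^*$ is bounded because $\mathcal Z$ and $\Theta_0$ are compact. Hence $\|x_t\|_Q^2\le J_t^*\le C_2\|x_t\|^2$.

Let $\tilde{\mathbf v}$ be the shift of the optimal input at time $t$. The definition of $P_\theta$ gives

$$J(x_{t+1}-\tilde x_t,\tilde{\mathbf v},\hat\theta_t)\le J_t^*-\|x_t\|_Q^2\le\gamma^2J_t^*$$

for some $\gamma\in(0,1)$. The function $\sqrt J$ is the norm of a smooth function of $(x,\mathbf v,\theta)$, so it is Lipschitz for bounded $(x,\mathbf v)$ and $\theta\in\Theta_0$. Feasibility of $\tilde{\mathbf v}$ now yields

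$$\sqrt{J^*_{t+1}}\le\gamma\sqrt{J_t^*}+C_3\big(\|\tilde x_t\|+\|\hat\theta_{t+1}-\hat\theta_t\|\big).\tag{22}$$

**Part IV.** Estimator: Let $y_t$ be the estimate before projection. We have $D(x_t,v_t)(\hat\theta_t-\theta^*)=d_t-\tilde x_t$ and $\|y_t-\hat\theta_t\|^2\le\mu\|\tilde x_t\|^2$. Since $\theta^*\in\Theta_{t+1}$, the projection satisfies

$$\begin{aligned}
\|\hat\theta_{t+1}-\theta^*\|^2+\|\hat\theta_{t+1}-y_t\|^2&\le\|y_t-\theta^*\|^2\\
&\le\|\hat\theta_t-\theta^*\|^2+2\mu\tilde x_t^\top d_t-\mu\|\tilde x_t\|^2\\
&\le\|\hat\theta_t-\theta^*\|^2-\tfrac\mu2\|\tilde x_t\|^2+2\mu\|d_t\|^2.
\end{aligned}$$

Summation bounds $\sum_t(\|\tilde x_t\|^2+\|\hat\theta_{t+1}-\hat\theta_t\|^2)$ by a constant times $\|\hat\theta_0-\theta^*\|^2+\sum_t\|d_t\|^2$. The claim follows because the stable recursion (22) has finite $\ell_2$ gain. ∎

For every $\eta_0<\eta_H$, Scheme H satisfies (21) with a suitable cross-section and sufficiently small disturbances. Hence it loses nothing in the sense of Theorem 2.

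### C. Discussion

**Remark 1** (Complexity). Scheme J has the same variables and constraints as the QP in [1], and its tubes are never larger for the same data and inputs. The rate $\lambda_J$ is a maximum over the vertices of $\mathcal P$. It need not be recomputed online. The proof of Theorem 1(a) applies to any upper bound on $\lambda_J$ that does not increase when $\Theta$ shrinks, for example $\min\{\lambda_J(\Theta_0),\lambda_S(\Theta_t)\}$.

For hypercubes, every input that is feasible for Scheme J is feasible for Scheme H with $\alpha=0$. For hypercubes and hyperboxes, Scheme H has $r2^p$ tube constraints per step, as in [1]. It thus admits the hyperboxes asked for in [1, Remark 3] within a QP. In return, it stores the previous solution and updates the constants $\rho_{i,l}$ when $\Theta_t$ changes.

**Remark 2** (Scope of the lower bounds). Theorem 1(b) concerns rules of the form (5) that satisfy Definition 1. It does not cover rules with further internal states, or rules that are nested only for $\xi=0$ or only inside $\mathcal Z$. The example for (13) has a very large state dimension, and the sharp joint dependence on $n$, $p$ and $\tau$ remains open. For $p=1$, both orders in Theorem 2 already occur with two states, as shown next.

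## V. Examples

*Robustness margins:* The following margins are exact, with $p=1$, $0<a<1$ and $\tau\ge2$.

| System | $\eta_S$ (rate of [1]) | $\eta_J$ (Scheme J) | $\eta_H$ (Scheme H) |
|---|---|---|---|
| $A=\operatorname{diag}(a,0)$, $A_1=\operatorname{diag}(0,1)$ | $1-a$ | $1$ | $1$ |
| Delay line of length $\tau$ | $(\tau-1)^{\tau-1}/\tau^\tau$ | $1$ | $1$ |
| $A=aI_2$, $A_1$ a rotation by $90^\circ$ | $1-a$ | $1-a$ | $\sqrt{1-a^2}$ |

In the first and third rows, the spectral radii of $A$ and $A_1$ give $\lambda_S\ge a+\eta$, with equality in the Euclidean norm. In the first row, $\eta_H=1$ by inspection, and Proposition 1 gives $\eta_J$. In the third row, $\lambda_J=\lambda_S$ since $A=aI$, and $A\pm\eta A_1$ has norm and spectral radius $\sqrt{a^2+\eta^2}$. In the second row, the bound $(1-\rho)\rho^{\tau-1}$ from the proof of Theorem 2 is attained by the norm $\sum_i\rho^i|[x]_i|$, and is largest at $\rho=1-1/\tau$.

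Both planar systems have a settling time of order $1/(1-a)$. For $a=0.99$, the joint rate increases the margin of the first system from $0.01$ to $1$. For the rotation, nested rules are limited to $0.01$, whereas Scheme H reaches $0.141$.

*Loss of feasibility without interpolation:* Consider

$$x^+=\big(\theta[x]_2,\ [x]_3/8,\ d\big),\qquad|\theta|\le\tfrac18,\quad|d|\le\tfrac34.$$

The input has no effect. Let $\mathcal P=[-1,1]^3$ and $N\ge2$, with constraints $|[x]_1|\le1$ and $|[x]_2|,|[x]_3|\le48$.

In [1, Remark 2], a sharper formula with row-wise constants $\bar d_i$ is discussed, to which the adaptive proof there does not apply. Here it reads

$$s^+=s/4+\max\{|[z]_2|/8,\ 3/4\}.$$

From $x_0=(0,1,48)$, it gives $z_1=(0,6,0)$, $z_2=0$ and $s_k=1-4^{-k}$, which is feasible.

Now let $\theta^*=1/8$ and $d_0=0$. The measurement $x_1=(1/8,6,0)$ identifies $\theta^*$ exactly. The new tube has $z_1=(3/4,0,0)$ and $s_1\ge3/4$, which violates $[x]_1\le1$. Hence this formula can lose feasibility when the parameter is learned. The same happens to (19) if $\alpha$ is fixed to zero. With $\alpha$ free, (21) holds and Theorem 3 guarantees feasibility.

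## VI. Conclusion

We have separated two sources of conservatism in scalar tubes for linear robust adaptive MPC. Bounding contraction and uncertainty separately costs a worst-case factor of order $\tau$ in the robustness margin. The joint rate reduces this to order $\sqrt{\tau\min\{p,\tau\}}$ with a QP of the same size, and is optimal within the class of nested rules considered here. The remaining loss is caused by centering the tube at the nominal prediction, and one interpolation variable removes it. Whether a similar optimality result holds for the nonlinear tubes of [6], [7] is open.

## Appendix

### A. Proof of Lemma 1

We use the known technique of reducing $z^k$ modulo a Blaschke product, compare [17]. Let $\mu_1,\dots,\mu_n$ be the eigenvalues of $A$, and define

$$\beta(z)=\prod_{i=1}^n\frac{z-\mu_i}{1-\bar\mu_iz}=\sum_{j\ge0}\beta_jz^j.$$

The coefficients are real, and $\beta(A)=0$ by the Cayley–Hamilton theorem.

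Let $\sigma=1+(1-\varrho)/2$. For a single factor, the absolute Taylor coefficients sum to $1+2|\mu_i|\le3$. With weights $\sigma^j$, they sum to

$$|\mu_i|+\frac{(1-|\mu_i|^2)\sigma}{1-|\mu_i|\sigma}\le7,$$

since $1-|\mu_i|\sigma\ge(1-|\mu_i|)/2$ and $\sigma\le3/2$. Hence $\sum_j|\beta_j|\le3^n$ and $\sum_{j>k}|\beta_j|\le7^n\sigma^{-k-1}$.

The power series $\varphi(z)=z^k-\beta(z)\sum_{j\le k}\beta_jz^{k-j}$ satisfies $\varphi(A)=A^k$. On the unit circle, $\beta(z)\beta(1/z)=1$, and therefore

$$\varphi(z)=\beta(z)\sum_{j>k}\beta_jz^{k-j}.$$

Thus the absolute coefficients of $\varphi$ sum to at most $21^n\sigma^{-k-1}$. This bounds $\|A^k\|_*$ whenever $\|A\|_*\le1$.

Finally, $\sigma\ge(3/2)^{1-\varrho}$. For $k=\lfloor10n/(1-\varrho)\rfloor$, we conclude that $\|A^k\|_*\le\big(21\,(2/3)^{10}\big)^n<\frac12$. ∎
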